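\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\naturals}{\mathbb{N}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Edir}{E^{\mathrm{dir}}}
\newcommand{\rnew}{\rho^{\mathrm{new}}}
\newcommand{\talg}{\tau_{\mathrm{alg}}}
\newcommand{\ttang}{\tau_{\mathrm{tang}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[A Short Proof that the Algebraic Power is Infinite]
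{A Short Proof that the Basic Models over a Regular Graph
Have Infinite Algebraic Power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 05C80; Secondary 05C50, 60B20}

\begin{abstract}
Friedman and Kohler proved that their basic models of random covers of a
$d$-regular Ramanujan graph, $d\ge3$, have {\em algebraic power} $+\infty$.
Thus, once the covers containing certain ``tangles'' are discarded, the
probability of a new eigenvalue beyond $2\sqrt{d-1}+\epsilon$ falls below any
prescribed negative power of the degree of the cover.

We give a short, self-contained proof, valid for the basic models over every
$d$-regular graph with $d\ge3$, Ramanujan or not. It uses no trace expansion
and does not assume any form of Alon's conjecture. We split a function into a
part of small support, handled by counting subgraphs, and a bounded part,
handled by Markov's inequality for a Gaussian integral. For the same models we
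deduce matching upper and lower bounds on the probability that the Alon bound
fails.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

The purpose of this article is to give a short proof of the main theorem of
\cite{FK6}, the last of six articles by Friedman and Kohler on the relativized
Alon conjecture.

Fix a $d$-regular graph $B$, with $d\ge3$, and let $G$ be a random cover of $B$
of large degree $n$. The conjecture, posed in \cite{Fri03} and now a theorem
\cite{Fri08,FK5,Bor20,BC19}, says that with high probability all new adjacency
eigenvalues of $G$ are at most $2\sqrt{d-1}+\epsilon$ in absolute value. This
bound fails when $G$ contains certain small, dense subgraphs, called
{\em tangles}. Friedman and Kohler attach two exponents to a model of random
covers: the {\em tangle power}, $\ttang$, governs the probability of containing
a tangle, and the {\em algebraic power}, $\talg$, governs the probability of a
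failure without one. Their theorem is that $\talg=+\infty$ for each of their
{\em basic models} when $B$ is Ramanujan, and they conjecture the same for all
$B$. We prove it for all regular $B$ of degree at least three. We do not treat
irregular $B$, and we do not track the dependence of constants on $\epsilon$.

The proof in \cite{FK6} starts from the asymptotic expansions of traces built
up in the preceding articles of the series. These show that a finite $\talg$
would force new eigenvalues to cluster near particular values. For Ramanujan
$B$ the only candidates are $\pm d$, which are then excluded by a magnification
estimate. There are two later routes to sharp tail bounds. Chen, Garza-Vargas,
Tropp and van Handel \cite{CGTV} gave a short proof of Friedman's theorem by
the polynomial method; combining it with Puder's results on words in free
groups, they obtained sharp tails for the permutation model over a bouquet.
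Parraud \cite{Par} obtained sharp tails for polynomials with non-negative
coefficients in uniform permutations, and so for random lifts, by making the
trace expansion explicit to all orders. These two tail theorems concern uniform
permutations, and do not restrict to the tangle-free event that defines
$\talg$.

Our proof has no expansion in $1/n$, and quotes none of these results. We bound
$\ip{f}{A_Gf}$ directly, in three steps.
\begin{enumerate}
\item Small subgraphs of $G$ have few more edges than vertices. In the absence
of tangles, this gives the bound for $f$ supported on at most $\delta n$
vertices.
\item We define a Gaussian integral $\cZ_G$ whose mean over $G$ is $1$. A
bounded new function that violated the bound by a margin proportional to $n$
would make $\cZ_G$ exponentially large. Markov's inequality excludes this.
\item Cutting a new function at a suitable height writes it as a sum of
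functions of these two kinds, up to negligible errors.
\end{enumerate}
Tangles, and polynomially small probabilities, appear only in the first step.
Apart from textbook linear algebra and probability, the one fact we quote is
the spectrum of the regular tree.

Several ingredients have precedents. Separating large entries from small ones
goes back to Kahn and Szemer\'edi \cite{FKS89}. The first step combines the
Ihara--Bass formula \cite{Bas92} with an edge-by-edge estimate of the kind used
by Hayes \cite{Hay06} and by Dvo\v{r}\'ak and Mohar \cite{DM}. The second step
is closest to the entropy method of Backhausz and Szegedy \cite{BS19}, who add
Gaussian noise to an almost eigenvector and apply a counting inequality. He,
Huang and Wang \cite{HHW} use that method with noise whose covariance comes
from the resolvent, as ours does. In those works the aim is to show that
eigenvectors are Gaussian; here we add a small multiple of the function to the
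noise, and read an eigenvalue bound off the second order term. For Haar unitary
matrices, Austin \cite{Aus} derived strong convergence from an annealed
entropy.

Section~\ref{se_defs} recalls the definitions, and Section~\ref{se_main} states
the results. The three steps occupy Sections~\ref{se_small}, \ref{se_bounded}
and~\ref{se_proof}. Section~\ref{se_sharp}, which is not needed for the main
theorem, derives the matching probability bounds.

\section{Review of the Definitions}\label{se_defs}

We use the conventions of \cite{FK6}.

\subsection{Graphs and Tangles}

A graph $S$ has vertices $V_S$, directed edges $\Edir_S$, head and tail maps
$h,t$, and an involution $\iota$ that reverses directed edges. Its edge set
$E_S$ is the set of orbits of $\iota$. A loop fixed by $\iota$ is a
{\em half-loop} and adds $1$ to the degree of its vertex; any other loop is a
{\em whole-loop} and adds $2$. The {\em order} of $S$ is
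$\ord(S)=\#E_S-\#V_S$. We write $A_S$ for the adjacency matrix. The Hashimoto
matrix $H_S$ is indexed by $\Edir_S$, with $(e,e')$ entry $1$ if $he=te'$ and
$e'\ne\iota e$, and $0$ otherwise. Its spectral radius is $\mu_1(S)$, which is
$0$ for a forest.

A {\em $(\ge\nu,<r)$-tangle} is a connected graph $\psi$ with
$\mu_1(\psi)\ge\nu$ and $\ord(\psi)<r$. The graphs with no such subgraph form
the set ${\rm TangleFree}(\ge\nu,<r)$.

\subsection{The Basic Models}

Throughout, $B$ is a fixed $d$-regular graph with $d\ge3$, and
$$
q=d-1,\qquad m=\#V_B,\qquad V=V_B\times[n].
$$
Permutations $\sigma(e)$ of $[n]$, for $e\in\Edir_B$, with
$\sigma(\iota e)=\sigma(e)^{-1}$, define a cover $G$ on the vertex set $V$, in
which $(te,i)$ is joined to $(he,\sigma(e)i)$. In a {\em basic model}
$\cC_n(B)$ the permutations are independent for distinct edges of $B$, and each
is uniform on the following set:
\begin{enumerate}
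\item for an edge that is not a loop, all permutations;
\item for a whole-loop, all permutations or, in the {\em cyclic} models, all
$n$-cycles;
\item for a half-loop, all involutions with no fixed point ($n$ even) or with
exactly one ($n$ odd).
\end{enumerate}
When $B$ has half-loops, $n$ is restricted to one parity. The law of $G$ is
unchanged by relabelling the vertices within each {\em fibre}
$\{v\}\times[n]$.

A function $f\in\reals^V$ is {\em new} if it sums to zero on each fibre. The
matrix $A_G$ preserves the new functions and their orthogonal complement, the
functions constant on fibres. Its eigenvalues on the former are the {\em new
eigenvalues}. We write $\rnew(G)$ for the largest of their absolute values, and
${\rm NonAlon}_B(G;\epsilon)$ for the number whose absolute value exceeds
$2\sqrt q+\epsilon$.

Norms and inner products use counting measure, and $\|\cdot\|=\|\cdot\|_2$.
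Asymptotic notation refers to $n\to\infty$ with all other parameters fixed.

\subsection{The Algebraic Power and the Tangle Power}

\begin{definition}\label{de_alg}
Let $r\in\naturals$ and $\sqrt q<\nu<q$, and put
$\epsilon'=\nu+q/\nu-2\sqrt q$. Let $\talg(\nu,r)$ be the supremum of those
$\tau$ such that for every $\epsilon>0$,
\begin{equation}\label{eq_alg}
\EE_{G\in\cC_n(B)}\bigl[\II_{{\rm TangleFree}(\ge\nu,<r)}(G)\,
{\rm NonAlon}_B(G;\epsilon'+\epsilon)\bigr]=O(n^{-\tau}).
\end{equation}
The {\em algebraic power} is $\talg=\sup_{\nu,r}\talg(\nu,r)$.
\end{definition}

Friedman and Kohler first show that this expectation either has an exact order
$n^{-\tau}$ for all small $\epsilon$, or decays faster than every power. They
then set $\talg(\nu,r)$ to be $\tau$ or $+\infty$, respectively.
Definition~\ref{de_alg} gives the same number without appeal to that dichotomy.

\begin{definition}
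A graph {\em occurs} in the model if, with some fixed map to $B$, it embeds
over $B$ in a member of $\cC_n(B)$ for all large admissible $n$. The
{\em tangle power} $\ttang$ is the least order of a connected graph $\psi$ that
occurs and has $\mu_1(\psi)>\sqrt q$.
\end{definition}

\section{The Main Theorems}\label{se_main}

\subsection{Statements}

\begin{theorem}\label{th_main}
Let $\cC_n(B)$ be a basic model over a $d$-regular graph $B$, with $d\ge3$. Let
$r\in\naturals$, $\nu\ge\sqrt q$ and $\epsilon>0$. With probability
$1-O(n^{-r})$, either $G\in\cC_n(B)$ contains a $(\ge\nu,<r)$-tangle with at
most $2r\nu/\epsilon$ vertices, or
$$
\rnew(G)\le\nu+q/\nu+\epsilon .
$$
\end{theorem}

Since $G$ has $mn$ eigenvalues, this gives \eqref{eq_alg} with $\tau=r-1$. We
thus obtain the following theorem, whose Ramanujan case is the main theorem of
\cite{FK6}.

\begin{theorem}\label{th_alg}
For every basic model over a $d$-regular graph, $d\ge3$, we have
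$\talg(\nu,r)\ge r-1$ for all $r\in\naturals$ and $\sqrt q<\nu<q$. In
particular $\talg=+\infty$.
\end{theorem}

\begin{corollary}\label{co_sharp}
For every basic model over a $d$-regular graph $B$, $d\ge3$, and every
sufficiently small $\epsilon>0$, there are $C,C'>0$ such that for large $n$,
$$
C'n^{-\ttang}\le
\Prob_{G\in\cC_n(B)}\bigl[{\rm NonAlon}_B(G;\epsilon)>0\bigr]
\le Cn^{-\ttang}.
$$
\end{corollary}

\subsection{The Two Main Lemmas}

From now on $G$ is drawn from a fixed basic model over $B$.
Theorem~\ref{th_main} will follow from the next two lemmas.

\begin{lemma}\label{le_small}
Let $r\in\naturals$, $\nu>1$ and $\eta>0$. There is a $\delta\in(0,1)$ such
that with probability $1-O(n^{-r})$, either $G$ contains a
$(\ge\nu,<r)$-tangle with at most $r/\eta$ vertices, or
$$
|\ip{g}{A_Gg}|\le(\nu+q/\nu+\eta\nu)\|g\|^2
$$
for every $g\in\reals^V$ supported on at most $\delta n$ vertices.
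\end{lemma}

\begin{lemma}\label{le_bounded}
Let $r\in\naturals$, $z>2\sqrt q$ and $K,\alpha>0$. With probability
$1-O(n^{-r})$,
$$
|\ip{f}{A_Gf}|\le z\|f\|^2+\alpha n
$$
for every new $f\in\reals^V$ with $\|f\|_\infty\le K$.
\end{lemma}

\section{Functions of Small Support}\label{se_small}

In this section we make two standard counts of subgraphs and prove
Lemma~\ref{le_small}.

\subsection{Counting Subgraphs}

A {\em potential edge} is a condition $\sigma(e)i=j$, which we identify with
$\sigma(\iota e)j=i$. For a set $F$ of $k\le n/4$ potential edges,
\begin{equation}\label{eq_edges}
\Prob[F\subset E_G]=0\qquad\mbox{or}\qquad
n^{-k}\le\Prob[F\subset E_G]\le(2/n)^k .
\end{equation}
Indeed, condition on $l<k$ of these edges. In each basic model, the value
$\sigma(e)i$ that the next edge prescribes is either already known to be
different, or is uniform on a set of between $n-2l-1$ and $n$ points.

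\begin{lemma}\label{le_sparse}
Let $r\in\naturals$ and $\eta>0$. There is a $\delta\in(0,1)$ such that with
probability $1-O(n^{-r})$, every subgraph $S\subset G$ with
$\#V_S\le\delta n$ and $\ord(S)\ge\eta\,\#V_S$ has $\ord(S)<r$.
\end{lemma}

\begin{proof}
Put $C=3m(6d)^d$, and take $\delta\le1/(4d)$ with $C\delta^\eta\le1/2$. A
counterexample on $s$ vertices has at least $s+k$ edges, where
$k=\max(r,\lceil\eta s\rceil)$; in particular $s+k\le ds\le n/4$. A set of $s$
vertices spans at most $ds^2$ potential edges. By \eqref{eq_edges} and the
inequality $\binom ab\le(3a/b)^b$, a counterexample on $s$ vertices exists with
probability at most
$$
\binom{mn}{s}\binom{ds^2}{s+k}\Bigl(\frac2n\Bigr)^{s+k}
\le C^s\Bigl(\frac sn\Bigr)^k
\le C^s\delta^{\eta s}\Bigl(\frac{s}{\delta n}\Bigr)^r
\le\frac{2^{-s}s^r}{(\delta n)^r}.
$$
Now sum over $s$.
\end{proof}

The second count is for use in Section~\ref{se_bounded}. Put
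$R=\lceil\log\log n\rceil$. A vertex is {\em tree-like} if its ball of radius
$R$ induces a tree, and $G$ is {\em locally tree-like} if all but at most
$n^{2/3}$ of its vertices are tree-like.

\begin{lemma}\label{le_treelike}
For large $n$, $G$ is locally tree-like with probability at least
$1-2^{-\sqrt n}$.
\end{lemma}

\begin{proof}
Call a cycle short if its length is at most $2R+1$; loops of either kind and
pairs of parallel edges count as cycles. There are at most $m(dn)^l$ potential
cycles of length $l$. By \eqref{eq_edges}, $G$ has $k=\lceil\sqrt n\rceil$
vertex-disjoint short cycles with probability at most
$$
\frac1{k!}\Bigl(\sum_{l\le2R+1}m(2d)^l\Bigr)^k
=\frac{(\log n)^{O(k)}}{k!}\le2^{-k}.
$$
Otherwise some set of at most $k(2R+1)$ vertices meets every short cycle. A
vertex that is not tree-like is within distance $R$ of this set, so there are
at most $\sqrt n(\log n)^{O(1)}$ such vertices.
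\end{proof}

\subsection{An Ihara--Bass Inequality}

The following is a known consequence of the Ihara--Bass formula; we include its
proof.

\begin{lemma}\label{le_ihara}
If $\nu>1$ and $S$ is a graph with $\mu_1(S)<\nu$, then for all
$g\in\reals^{V_S}$,
$$
\ip{g}{A_Sg}\le\frac1\nu\sum_{x\in V_S}\deg_S(x)g(x)^2
+\Bigl(\nu-\frac1\nu\Bigr)\|g\|^2 .
$$
\end{lemma}

\begin{proof}
Let $D$ be the diagonal matrix of degrees and $\Delta(u)=I-uA_S+u^2(D-I)$. The
claim is that $\Delta(1/\nu)$ is positive semidefinite. As $\Delta(0)=I$, it
suffices by continuity to show that $\Delta(u)$ is invertible for
$0<u\le1/\nu$. Suppose that $\Delta(u)g=0$, and set $\phi(e)=g(he)-ug(te)$.
Then
$$
(H_S\phi)(e)=\bigl(A_Sg-u(D-I)g\bigr)(he)-g(te)=u^{-1}\phi(e).
$$
Since $1/u>\mu_1(S)$, we get $\phi=0$. Hence $g(he)=ug(te)=u^2g(he)$ for all
$e$, so $g$ vanishes off the isolated vertices. It vanishes on them too, since
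there $\Delta(u)$ acts as $1-u^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{le_small}}

Suppose that $G$ satisfies the conclusion of Lemma~\ref{le_sparse} and has no
$(\ge\nu,<r)$-tangle with at most $r/\eta$ vertices. Replacing $g$ by $|g|$, we
may assume $g\ge0$. List its support as $x_1,\ldots,x_s$, so that the values
$g_i=g(x_i)$ are non-increasing. Let $G_i$ be the subgraph induced on
$x_1,\ldots,x_i$, and choose $k\in\{0,\ldots,s\}$ to maximize
$\ord(G_k)-\eta k$.

We first check that $\mu_1(G_k)<\nu$. Let $S$ be the union of the components of
$G_k$ that are not trees. Then
$\ord(S)\ge\ord(G_k)\ge\eta k\ge\eta\,\#V_S$. Hence $\ord(S)<r$, and so
$\#V_S<r/\eta$. The components of $S$ have non-negative order, so each has
order less than $r$. None is a tangle, so each has $\mu_1<\nu$.

We bound the contribution of the edges of $G_k$ to $\ip{g}{A_Gg}$ by
Lemma~\ref{le_ihara}. Any other edge of $G_s$ joins some $x_i$ to some $x_j$
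with $i\le j$ and $j>k$. It contributes
$$
2g_ig_j\le\frac{g_i^2}\nu+\nu g_j^2
=\frac{g_i^2+g_j^2}{\nu}+\Bigl(\nu-\frac1\nu\Bigr)g_j^2 ,
$$
or, if it is a half-loop, $g_j^2\le g_j^2/\nu+(\nu-1/\nu)g_j^2$. Setting
$a_j=\#E_{G_j}-\#E_{G_{j-1}}$ and adding up, we get
$$
\ip{g}{A_Gg}\le\frac d\nu\|g\|^2+\Bigl(\nu-\frac1\nu\Bigr)
\Bigl(\sum_{j\le k}g_j^2+\sum_{j>k}a_jg_j^2\Bigr).
$$
By the choice of $k$, we have $\sum_{j=k+1}^l(a_j-1-\eta)\le0$ for $k<l\le s$.
Since $g_j^2$ is non-increasing, summation by parts gives
$\sum_{j>k}a_jg_j^2\le(1+\eta)\sum_{j>k}g_j^2$. The lemma follows, because
$d/\nu+(\nu-1/\nu)(1+\eta)\le\nu+q/\nu+\eta\nu$. \qed

\section{Bounded New Functions}\label{se_bounded}

In this section we prove Lemma~\ref{le_bounded}. Since $z>2\sqrt q$, the
equation $1+qu^2=z|u|$ has a solution of each sign with $0<|u|<q^{-1/2}$. Fix
either one, and set
$$
M(\lambda)=\frac{1+qu^2-u\lambda}{1-u^2},\qquad
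M_G=M(A_G)=\frac{|u|}{1-u^2}\,(zI\mp A_G).
$$
Up to scaling, $M_G$ is the Bethe Hessian of \cite{SKZ}. We must show that
$\ip{f}{M_Gf}\ge-o(n)$ for bounded new $f$.

\subsection{The Gaussian Integral}

Let $\gamma$ denote standard Gaussian measure, on $\reals$ or on $\reals^V$.
Mehler's kernel
$$
k_u(a,b)=\frac1{\sqrt{1-u^2}}
\exp\Bigl(\frac{2uab-u^2(a^2+b^2)}{2(1-u^2)}\Bigr)
$$
is the density in $b$, relative to $\gamma$, of the normal law with mean $ua$
and variance $1-u^2$. Gaussian integration gives
\begin{equation}\label{eq_mehler}
\begin{gathered}
\int k_u(a,b)\,d\gamma(b)=1,\qquad
\int k_u(a,a)\,d\gamma(a)=\frac1{1-u},\\
\int k_u(a,b)k_{u'}(b,c)\,d\gamma(b)=k_{uu'}(a,c).
\end{gathered}
\end{equation}
For $y\in\reals^V$ define
\begin{equation}\label{eq_W}
W_G(y)=\prod_{e\in\Edir_G}k_u\bigl(y(te),y(he)\bigr)^{1/2}
=(1-u^2)^{-dmn/4}\exp\Bigl(\frac{\|y\|^2-\ip{y}{M_Gy}}2\Bigr),
\end{equation}
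and put
$$
\Phi(y)=\log\EE_G[W_G(y)],\qquad
\cZ_G=\int W_G(y)\exp\bigl(-\Phi(y)\bigr)\,d\gamma(y).
$$
By Fubini's theorem,
\begin{equation}\label{eq_mean_one}
\EE_G[\cZ_G]=1 .
\end{equation}

\begin{lemma}\label{le_Z}
Let $0<\theta\le1$ and $C_0=m\,\#E_B$. Uniformly over locally tree-like $G$ and
new $f$ with $\|f\|_\infty\le\theta$,
$$
\log\cZ_G\ge-\tfrac12\ip{f}{M_Gf}-C_0\theta^4n-o(n).
$$
\end{lemma}

What matters is that the first term is quadratic in the size of $f$, while the
loss is quartic. To prove the lemma, including the uniformity, it suffices to
consider an arbitrary sequence of such pairs $(G,f)$ with $n\to\infty$. We fix
one for the next three subsections. Note that $\Phi$ depends only on the model,
and not on this $G$.

\subsection{The Noise}

Let $T$ be the $d$-regular tree, and $\kappa$ the spectral measure of $A_T$ at
a vertex $o$. The spectrum of $A_T$ is $[-2\sqrt q,2\sqrt q]$ \cite{Kes59}, and
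on this interval $M\ge c$, where $c=(1-|u|\sqrt q)^2>0$. The function
$x\mapsto u^{{\rm dist}(o,x)}$ is square summable, and $M(A_T)$ maps it to the
indicator of $o$. Hence $\int M^{-1}d\kappa=1$ and
$\int\lambda M^{-1}d\kappa=ud$. It follows that
$$
\frac{\partial}{\partial u}\int\log M\,d\kappa
=\frac{2qu-ud+2u}{1-u^2}=\frac{ud}{1-u^2},
$$
and integrating from $u=0$ gives $\int\log M\,d\kappa=-(d/2)\log(1-u^2)$.

If $\phi$ is continuous on $[-d,d]$, then
$\phi(A_G)_{xx}=\int\phi\,d\kappa+o(1)$ uniformly over tree-like $x$: this is
exact for polynomials of degree at most $R$, and polynomials are dense. Thus
also $\Tr\phi(A_G)=mn\int\phi\,d\kappa+o(n)$.

Let $Z\in\reals^V$ be a centred Gaussian vector with covariance
$\Sigma=\phi(A_G)$, where $\phi=1/\max(M,c)$. The eigenvalues of $\Sigma$ lie
between two positive constants. We have $M\phi\le1$, with equality on the
support of $\kappa$. Therefore
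\begin{gather}
\Sigma_{xx}=1+o(1)\quad\mbox{uniformly over tree-like $x$},\label{eq_var}\\
\Tr(M_G\Sigma)\le mn,\qquad
\log\det\Sigma=\frac{dmn}2\log(1-u^2)+o(n).\label{eq_det}
\end{gather}
We will estimate $\cZ_G$ by sampling its integrand at $Y=f+Z$.

\subsection{Comparison with Independent Coordinates}

Let $X=F+\xi$, where $\xi$ has law $\gamma$, each $F(x)$ is the value of $f$ at
a uniformly random vertex in the fibre of $x$, and all these choices are
independent.

\begin{lemma}\label{le_indep}
We have $\EE[\Phi(X)]\le C_0\theta^4n+O(\log n)$.
\end{lemma}

\begin{proof}
The density of $X$ relative to $\gamma$ is
$p(y)=\prod_x\EE\exp\bigl(F(x)y(x)-F(x)^2/2\bigr)$. Let $F'$ be an independent
copy of $F$. Since $f$ is new, $F(x)F'(x)$ has mean zero, and it is at most
$\theta^2$ in absolute value. As $\exp(s)\le1+s+s^2$ for $|s|\le1$,
\begin{equation}\label{eq_chi}
\int p^2\,d\gamma=\prod_{x\in V}\EE\exp\bigl(F(x)F'(x)\bigr)
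\le(1+\theta^4)^{mn}.
\end{equation}

For $e\in E_B$, let $w_e(y)$ be the mean, over the model, of the product of
those factors in \eqref{eq_W} that lie over $e$. By independence,
$\Phi=\sum_e\log w_e$. We claim that $\int w_e\,d\gamma\le n^{O(1)}$. The edges
of a cover that lie over $e$ form vertex-disjoint single edges, cycles and
half-loops, and the integral factors accordingly. By \eqref{eq_mehler}, a
single edge contributes $1$, a cycle of length $l$ contributes $1/(1-u^l)$, and
a half-loop contributes at most $(1-u)^{-1/2}$. The last two are at most
$\beta=1/(1-|u|)$. There is at most one cycle or half-loop, unless $e$ is a
whole-loop carrying a uniform permutation. In that case
$\EE[\beta^{\#{\rm cycles}}]=\prod_{i=1}^n\bigl(1+(\beta-1)/i\bigr)=n^{O(1)}$.
This proves the claim.

The inequalities of Jensen and Cauchy--Schwarz, with \eqref{eq_chi}, now give
$$
\EE[\log w_e(X)]\le2\log\int w_e^{1/2}p\,d\gamma
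\le\log\int w_e\,d\gamma+\log\int p^2\,d\gamma
\le O(\log n)+mn\theta^4 .
$$
Sum over $e\in E_B$.
\end{proof}

\begin{lemma}\label{le_compare}
We have $\EE[\Phi(Y)]=\EE[\Phi(X)]+o(n)$.
\end{lemma}

\begin{proof}
Take $X$ and $Y$ independent. Let $y^\uparrow$ denote $y$ with its values
sorted into increasing order within each fibre. Since the model is invariant
under relabelling, $\Phi(y)=\Phi(y^\uparrow)$. Moreover, for a constant $C$,
$$
|\Phi(y)-\Phi(y')|\le C\|y-y'\|\,(\|y\|+\|y'\|),
$$
because by \eqref{eq_W} this holds for the logarithm of the weight of each
cover. The coordinates of $X$ and $Y$ have bounded fourth moments. So by
Cauchy--Schwarz it suffices to show that $U=Y^\uparrow-X^\uparrow$ has
$\EE\|U\|^2=o(n)$. By H\"older's inequality,
$\EE\|U\|^2\le(\EE\|U\|_1)^{2/3}(\EE\|U\|_4^4)^{1/3}$, and
$\EE\|U\|_4^4=O(n)$. It therefore suffices to show that $\EE\|U\|_1=o(n)$.

Fix a fibre, and let $N_y(s)$ be the number of its vertices with $y(x)\le s$.
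This fibre contributes $\int_\reals|N_Y(s)-N_X(s)|\,ds$ to $\|U\|_1$. Fix $s$.
With sums taken over the fibre, \eqref{eq_var} gives
$$
\EE N_Y(s)=\sum_x\Prob[f(x)+\xi(x)\le s]+o(n)=\EE N_X(s)+o(n).
$$
Independence gives $\Var N_X(s)\le n$. Since
$\sum_{x,x'}\Sigma_{xx'}^2=\Tr\Sigma^2=O(n)$, all but $O(n^{3/2})$ pairs $x,x'$
have $|\Sigma_{xx'}|\le n^{-1/4}$. For these pairs the Gaussian vector
$(Z(x),Z(x'))$ is within $o(1)$, in total variation, of the product of its
marginals. Hence $\Var N_Y(s)=o(n^2)$.

It follows that $n^{-1}\EE|N_Y(s)-N_X(s)|\to0$ for each $s$. By the fourth
moment bound this quantity is $O(1/(1+s^4))$, uniformly in $n$. Dominated
convergence completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{le_Z}}

Let $p_Y$ be the Lebesgue density of $Y$. By \eqref{eq_W},
$$
\cZ_G=(1-u^2)^{-dmn/4}\;\EE\left[
\frac{\exp\bigl(-\frac12\ip{Y}{M_GY}-\Phi(Y)\bigr)}{(2\pi)^{mn/2}\,p_Y(Y)}
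\right].
$$
We have $\EE\ip{Y}{M_GY}=\ip{f}{M_Gf}+\Tr(M_G\Sigma)$, and the logarithm of the
denominator has mean $-(mn+\log\det\Sigma)/2$. Jensen's inequality yields
\begin{align*}
\log\cZ_G\ge{}&-\tfrac12\ip{f}{M_Gf}-\EE[\Phi(Y)]\\
&+\tfrac12\bigl(mn-\Tr(M_G\Sigma)\bigr)
+\tfrac12\Bigl(\log\det\Sigma-\frac{dmn}2\log(1-u^2)\Bigr).
\end{align*}
The second line is at least $-o(n)$ by \eqref{eq_det}, and
$\EE[\Phi(Y)]\le C_0\theta^4n+o(n)$ by Lemmas~\ref{le_indep}
and~\ref{le_compare}. \qed

\subsection{Proof of Lemma~\ref{le_bounded}}

Now let $G$ be random. By Lemma~\ref{le_treelike}, \eqref{eq_mean_one} and
Markov's inequality, with probability $1-O(2^{-\sqrt n})$ the graph $G$ is
locally tree-like and $\log\cZ_G\le\sqrt n$ for both signs of $u$. Consider
such a $G$, and any new $f$ with $\|f\|_\infty\le K$. Lemma~\ref{le_Z}, applied
to $\theta f/K$, gives for both signs
$$
\frac{|u|}{1-u^2}\bigl(z\|f\|^2\mp\ip{f}{A_Gf}\bigr)
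=\ip{f}{M_Gf}\ge-2C_0K^2\theta^2n-o(n),
$$
uniformly in $G$ and $f$. The lemma follows on fixing $\theta\in(0,1]$ with
$2C_0K^2\theta^2<\alpha|u|$. \qed

\section{Proof of Theorem~\ref{th_main}}\label{se_proof}

Put
$$
\eta=\frac{\epsilon}{2\nu},\qquad z=\nu+\frac q\nu+\frac\epsilon2,\qquad
\alpha=\min\Bigl(1,\frac{\epsilon}{8d}\Bigr).
$$
Take $\delta$ from Lemma~\ref{le_small}, and let $K_0=\delta^{-1/2}$ and
$K_1=K_0\exp(1/\alpha)$. With probability $1-O(n^{-r})$ the conclusions of
Lemma~\ref{le_small} and of Lemma~\ref{le_bounded}, the latter with $K=2K_1$,
both hold. Suppose that they do, and that $G$ has no $(\ge\nu,<r)$-tangle with
at most $r/\eta=2r\nu/\epsilon$ vertices.

Let $f$ be new, with $\|f\|^2=n$. For $L>0$ write $f=b_L+g_L$, where
$b_L=\max(-L,\min(f,L))$. Then
$$
\int_0^\infty\|g_L\|_1\,dL
=\sum_{x\in V}\int_0^\infty\bigl(|f(x)|-L\bigr)_+\,dL=\frac n2,
\qquad\mbox{whereas}\qquad
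\int_{K_0}^{K_1}\frac{\alpha n}L\,dL=n .
$$
So some $L\in[K_0,K_1]$ has $L\|g_L\|_1\le\alpha n$. Fix this $L$ and drop the
subscripts.

The support of $g$ has at most $n/L^2\le\delta n$ vertices, and
$\|A_Gb\|_\infty\le Ld$. Hence
$$
|\ip{g}{A_Gg}|\le z\|g\|^2,\qquad |\ip{g}{A_Gb}|\le d\alpha n .
$$
Let $\bar b$ be the average of $b$ over each fibre. Since $f$ is new,
$\bar b=-\bar g$, and so $\|\bar b\|^2\le\|g\|_1^2/n\le\alpha n$. The function
$b'=b-\bar b$ is new, with $\|b'\|_\infty\le2K_1$ and $\|b'\|\le\|b\|$. Thus
$$
|\ip{b}{A_Gb}|\le|\ip{b'}{A_Gb'}|+|\ip{\bar b}{A_G\bar b}|
\le z\|b\|^2+\alpha n+d\alpha n .
$$
Finally $\|b\|^2+\|g\|^2\le n$, because $bg\ge0$ pointwise. Adding these
estimates,
$$
|\ip{f}{A_Gf}|\le\bigl(z+(3d+1)\alpha\bigr)n
\le(\nu+q/\nu+\epsilon)\|f\|^2 .
$$
This proves Theorem~\ref{th_main}, and with it Theorem~\ref{th_alg}. \qed

\section{Matching Bounds in Terms of the Tangle Power}\label{se_sharp}

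In this section we prove Corollary~\ref{co_sharp}. It also follows from
Theorem~\ref{th_alg} and \cite{FK5}, but a direct argument is short. The
principle behind the lower bound, that a tangle forces a large new eigenvalue,
is due to Friedman \cite{Fri08}.

\subsection{The Upper Bound}

A subgraph of a member of $\cC_n(B)$ occurs in the model provided that, in the
cyclic models, it omits an edge from the $n$-cycle over each whole-loop.
Indeed, to increase $n$ we insert the additional points at the omitted edges,
and extend the other permutations in any allowed way.

In particular $\ttang$ is finite: there are graphs that occur and have average
degree arbitrarily close to $d$, while Lemma~\ref{le_ihara} with $g\equiv1$
bounds the average degree by $\nu+1$ when $\mu_1<\nu$. Also $\ttang\ge1$, since
a connected graph of order at most $0$ has $\mu_1\le1$.

Given $\epsilon>0$, choose $\nu>\sqrt q$ with
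$\nu+q/\nu\le2\sqrt q+\epsilon/2$. Apply Theorem~\ref{th_main} with $r=\ttang$
and with $\epsilon/2$ in place of $\epsilon$. For large $n$, a
$(\ge\nu,<r)$-tangle of bounded size in $G$ would occur in the model, contrary
to the definition of $\ttang$. So $\rnew(G)\le2\sqrt q+\epsilon$ with
probability $1-O(n^{-\ttang})$.

\subsection{The Lower Bound}

Let $\psi$ be a connected graph of order $\tau=\ttang$ that occurs and has
$\mu_1(\psi)>\sqrt q$. Fix a map to $B$ with which it occurs, and let $J$ be
the number of embeddings of $\psi$ in $G$ over $B$. By symmetry and
\eqref{eq_edges}, $\EE J\ge c_1n^{-\tau}$ for some $c_1>0$ and all large $n$.
The union of two copies of $\psi$ is either a disjoint union, or is connected
and contains $\psi$; in both cases its order is at least $\tau$. There are
finitely many types of union, so $\EE J^2=O(n^{-\tau})$ by \eqref{eq_edges}.
Hence
$$
\Prob[J>0]\ge(\EE J)^2/\EE J^2\ge C'n^{-\tau}.
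$$

Fix $\nu$ with $\sqrt q<\nu<\mu_1(\psi)$. It remains to show that for large
$n$, $\psi\subset G$ implies $\rnew(G)>\nu+q/\nu$. Non-backtracking walks of
length $k$ in $G$ are counted by the entries of $P_k(A_G)$, where
$$
\sum_{k\ge0}P_k(\lambda)s^k=\frac{1-s^2}{1-\lambda s+qs^2}.
$$
If $|\lambda|\le\nu+q/\nu$, then both roots of $\zeta^2-\lambda\zeta+q$ have
modulus at most $\nu$, so $|P_k(\lambda)|\le2(k+1)\nu^k$. Also
$\|P_k(A_G)\|\le d^k$, and the projection of the indicator of a vertex onto the
functions constant on fibres has squared norm $1/n$. So if $\psi\subset G$ and
$\rnew(G)\le\nu+q/\nu$, then
$$
\Tr H_\psi^k\le\sum_{x\in V_\psi}P_k(A_G)_{xx}
\le(\#V_\psi)\bigl(2(k+1)\nu^k+d^k/n\bigr)
\qquad\mbox{for all $k\ge1$}.
$$
By the Perron--Frobenius theorem,
$\limsup_k(\Tr H_\psi^k)^{1/k}=\mu_1(\psi)>\nu$. The last display therefore
fails for some fixed $k$ and all large $n$. This proves the lower bound for
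$0<\epsilon\le\nu+q/\nu-2\sqrt q$. \qed

\end{document}
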